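# On the Inference Complexity of Anisotropic Absorbing Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Absorbing discrete diffusion unmasks each of its $d$ tokens once. Huang et al. (2025b) used this fact to bound the number of score calls independently of the accuracy $\epsilon$, assuming equal masking rates and mask-free data. We determine how far their result extends.

If the masking rates depend on the state and vary by a factor $\kappa$, unmasking once does not even guarantee polynomial complexity. We construct a process on binary data for which every sampler that tolerates score error $\epsilon$ needs $\Omega(\sqrt{d/\Lambda}\,\ln\kappa)$ calls. Here $\Lambda=\ln(\epsilon^{-1}\ln\ln\kappa)$, and $\ln\kappa$ may be exponential in $d$. Conversely, we give a sampler that uses $O(d+\sqrt d\ln\kappa)$ expected calls for every such process and every target. For large $\kappa$, a refinement matches the lower bound up to a constant factor. For example, at $\kappa=e^d$ and small fixed $\epsilon$, the complexity is $\Theta(d^{3/2}/\sqrt{\ln\ln d})$.

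When the rates are equal but the data may contain masks, we show that truncated uniformization with preset thresholds has optimal cost $\Theta(d+\ln(2d)\ln(1/\epsilon))$. Our sampler needs only $O(d)$ calls in that setting.

## 1 Introduction

An absorbing diffusion model corrupts a string of $d$ tokens by masking them at random times. It generates data by reversing this process with a learned discrete score (Lou et al., 2024). The cost of inference is the number of calls to the score network. Usually all tokens are masked at the same rate, but token-dependent and learned masking schemes have also been proposed (Shi et al., 2024; Bartosh et al., 2026).

For equal rates the complexity is well understood. Uniformization simulates the reverse chain without discretization error, at a cost logarithmic in $1/\epsilon$ (Chen and Ying, 2024; Liang et al., 2025). Huang et al. (2025b) removed this logarithm with Absorbing-Aware Truncated Uniformization (AATU), which makes $O(Kd\ln d)$ calls for vocabulary size $K$. With a time-invariant network, $d$ calls suffice (Huang et al., 2025b; Liang et al., 2026). Lower bounds of order $d$, up to logarithms, are known in related oracle models (Chen, Cong and Li, 2025; Chen and Wang, 2026).

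Huang et al. attribute their bound to the fact that no token is denoised twice. Their Section 5 names two settings that a time-dependent score can handle but the usual time-invariant network cannot. The first is *anisotropic absorption*, where the masking rates differ. They give no complexity bound for it. The second is data that contain the mask symbol, where their Corollary 4.3 again has a factor $\ln(1/\epsilon)$.

In this paper we prove lower and upper bounds for both settings. Our contributions are the following.

- **A superlinear lower bound for all samplers.** With rates in $[1,\kappa]$, nearly $\sqrt d\ln\kappa$ calls can be necessary, and this can be $e^{\Omega(d)}$ (Theorem 4.2). Even with independently masked positions, $\Omega(Kd)$ calls can be necessary (Theorem 4.3).
- **A matching $\epsilon$-free sampler.** We choose truncation thresholds by probing the network. This costs $O(d+\sqrt d\ln\kappa)$ calls, with no assumption on the target and no dependence on $K$ (Theorem 5.3). The $O(d)$ bound therefore survives up to $\kappa=e^{\sqrt d}$ and fails soon after. For large $\kappa$ the two bounds agree up to a constant (Corollary 5.4).
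- **The exact limit of AATU-type samplers.** If the data may contain masks, no preset threshold is $\epsilon$-free. The best one costs $\Theta(d+\ln(2d)\ln(1/\epsilon))$ calls (Theorem 6.1).

**Table 1.** Expected score calls. The assumptions and $\Lambda$ are defined in Section 2. The theorems give the parameter ranges.

| Result | Rates | Sampler | Assumptions | Calls |
|---|---|---|---|---|
| Huang et al. (2025b), Thm. 4.2 | equal | AATU | [A1], [A2] | $O(Kd\ln d)$ |
| Huang et al. (2025b), Cor. 4.3 | equal | AATU | [A1] | $O(Kd\ln(d/\epsilon))$ |
| Theorem 6.1 | equal | best preset threshold | [A1] | $\Theta(d+\ln(2d)\ln(1/\epsilon))$ |
| Theorem 4.3 | token-wise | any | [A1], [A2] | $\Omega(\ln d\,\ln\kappa/\Lambda)$ |
| Theorem 5.3 | token-wise | Algorithm 1 | [A1] | $O(d+\ln(2d)\ln\kappa)$ |
| Theorem 4.2 | general | any | [A1], [A2] | $\Omega(\sqrt{d/\Lambda}\,\ln\kappa)$ |
| Theorem 5.3 | general | Algorithm 1 | [A1] | $O(d+\sqrt d\ln\kappa)$ |

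**Comparison with related work.** To our knowledge, no superlinear lower bound for arbitrary samplers was known for absorbing diffusion. The strategy of hiding the informative noise level behind a small score error is due to Xun and Price (2026), who used it for Gaussian diffusion. Chen and Wang (2026) adapted it to masking at equal rates. In those works the size of a random codebook sets the hidden level. In ours the hidden targets are point masses, and the forward rates set the level. Like Wang and Zhang (2026), we count the calls made on the exact score of one reference target.

Our sampler uses the truncation of Huang et al. (2025a,b). Adaptive subdivision of time appears in the Gaussian samplers of Wang and Zhang (2026) and F. Chen et al. (2026), which test the posterior covariance. We test the outgoing rate, using one call per interval, and the accounting loses no logarithmic factor.

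## 2 Preliminaries

**The forward process notations.** Let $\mathcal Y=\{1,\dots,K\}^d$, where $K$ is the mask. Write $\star$ for the all-mask string and $|y|$ for the number of unmasked positions of $y$.

An *absorbing process with anisotropy at most $\kappa$* is a time-homogeneous Markov chain $(Y_t)$ in which each unmasked position $i$ of the current state $y$ is masked at a rate $r_i(y)\in[1,\kappa]$. It is *token-wise* if $r_i(y)$ depends only on $(i,y_i)$. Huang et al. (2025b) study $\kappa=1$.

Let $R(y'\to y)$ be the transition rate from $y'$ to $y\ne y'$, and let $R(y)=\sum_i r_i(y)$ be the exit rate. Let $q_t$ be the law of $Y_t$ when $Y_0$ has the target law $q_*$. A union bound gives $\mathbb P(Y_t\neq\star)\le de^{-t}$.

**The reverse process notations.** We index the reverse chain by forward time, so it runs from large $t$ down to $0$. Define the influx, the reverse rates and the outgoing rate by

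$$f_t(y)=\sum_{y'}R(y'\to y)q_t(y'),\qquad \lambda_t(y,y')=R(y'\to y)\frac{q_t(y')}{q_t(y)},\qquad h_t(y)=\frac{f_t(y)}{q_t(y)}.$$

At states that cannot be reached from the target, set $\lambda=h=0$. The forward equation and the fact that a path has at most $d$ jumps give

$$\partial_tq_t(y)=f_t(y)-R(y)q_t(y),\qquad \int_0^\infty\sum_yf_t(y)\,dt\le d. \tag{1}$$

In particular,

$$q_s(y)\le e^{R(y)(t-s)}q_t(y)\qquad\text{for } s\le t. \tag{2}$$

A *score call* at $(t,y)$ returns estimates of $q_t(y')/q_t(y)$ for all $y'$ obtained by unmasking one position. The sampler knows the forward rates. A call therefore amounts to a vector $\tilde\lambda_t(y,\cdot)\ge0$, measurable in $t$, whose sum we denote by $\tilde h_t(y)$.

Put $D(a\|b)=a\ln(a/b)-a+b$ and

$$\Delta_t(y)=\sum_{y'}D\big(\lambda_t(y,y')\,\|\,\tilde\lambda_t(y,y')\big).$$

By the log-sum inequality and $\ln x\le x-1$,

$$\Delta_t(y)\ge D\big(h_t(y)\|\tilde h_t(y)\big)\ge\Big(\sqrt{h_t(y)}-\sqrt{\tilde h_t(y)}\Big)^2. \tag{3}$$

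We use the standard change-of-measure formula for jump processes (see Ren et al., 2025). Let $P$ be the law of the true reverse path on a time interval, and let $P'$ be that of a chain with rates $\lambda'$. Then

$$\mathrm{KL}(P\|P')=\mathrm{KL}(\text{initial laws})+\mathbb E_P\int\sum_{y'}D\big(\lambda_t(Y_t,y')\|\lambda'_t(Y_t,y')\big)\,dt. \tag{4}$$

**General assumptions.** Throughout, $0<\epsilon\le10^{-6}$, and calls are made at times in $(0,T]$ with $T=\ln(4d/\epsilon^2)$. We have not optimized constants.

- **[A1] Score error.** $\int_0^T\sum_yq_t(y)\Delta_t(y)\,dt\le\epsilon^2$.
- **[A2] Mask-free target.** $q_*$ is supported on strings without masks. We do not require full support.

[A1] is the accuracy required in Theorem 4.2 of Huang et al. (2025b).

A *sampler* is any randomized adaptive algorithm that learns about $q_*$ only through score calls. It is *valid* if its output is within $6\epsilon$ of $q_*$ in total variation (TV) whenever [A1] holds. Let $N(d,\kappa,\epsilon)$ be the least worst-case expected number of calls of a valid sampler, maximized over $K$ and over processes with anisotropy at most $\kappa$. For large $\kappa$ we write

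$$L=\ln\kappa,\qquad \Lambda=\ln\frac{\ln L}{\epsilon},\qquad c_0=\frac1{3200}.$$

## 3 The Forward Process of Anisotropic Absorbing Diffusion

With unequal rates, the score no longer factors into a function of time and a conditional probability. The bound of $d$ jumps still limits how quickly the outgoing rate can grow.

**Lemma 3.1 (Shape of the marginals).** *For every $y$, the functions $t^{-d}q_t(y)$ and $t^{-d}f_t(y)$ are nonincreasing and log-convex, or identically zero. For $0<s\le t$,*

$$h_t(y)\le R(y)+\frac dt,\qquad h_s(y)\le h_t(y)+d\Big(\frac1s-\frac1t\Big).$$

*Moreover, $h_t(\star)\le2d^2e^{-t/2}$ for $t\ge t_1:=4\ln(2d)$.*

A *cell* is a dyadic interval $I=(a,a+\ell]$ with $\ell\in\{\frac12,\frac14,\dots\}$ and $a\in\{0,\ell,2\ell,\dots\}$. Let $I^+=(a+\ell,a+2\ell]$, the interval that the reverse chain crosses just before $I$.

We call $I$ *$p$-safe* if the following holds for every target, every $y$ with $R(y)\ell\le1$, and every $\xi\in I^+$:

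$$\ell h_\xi(y)\le p\quad\Longrightarrow\quad \ell h_t(y)\le1\ \text{ for all }t\in I.$$

On a safe cell, one small value of the outgoing rate certifies a threshold for the whole cell. Let $\mathcal F_m$ be the family of cells with $a\ge m\ell$ or $d\kappa\ell\le1$. It is closed under halving.

**Lemma 3.2 (Safe cells).**

1. *If $m\ge4$, every cell of $\mathcal F_m$ is $\exp(-7-16d/m^2)$-safe.*
2. *If the process is token-wise and $m=\ln d+5$, every cell of $\mathcal F_m$ is $e^{-8}$-safe.*

Thus a burst of unmasking near time $t$ needs a period of about $t/\sqrt d$ to build up. The proofs are in Appendix A.

## 4 Lower Bounds for Arbitrary Samplers

The resolution $t/\sqrt d$ can be attained, because a sum of $\Theta(d)$ exponential variables of equal rate has relative spread $\Theta(1/\sqrt d)$. By giving different strings different speeds, we fit nearly $\sqrt d\ln\kappa$ disjoint windows on the time axis. The next lemma shows that a sampler must search them.

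**Lemma 4.1 (Hidden windows).** *Let $x^0,\dots,x^M$ be distinct mask-free strings, and let $q^j_t$ be the marginals of the chain started at $x^j$. Let $0<\gamma\le1/3$ satisfy $5\gamma\ln(M/\gamma)\le\epsilon^2$. Suppose there are disjoint intervals $(a_j,b_j]$ with $a_j>0$, and disjoint sets $U_j\subset\mathcal Y$, such that for $1\le j\le M$:*

- *(a) the chain from $x^j$ starts in $U_j$, never returns after leaving it, and has $q^j_{a_j}(U_j)\ge1-\gamma$;*
- *(b) $\mathrm{TV}(q^j_{b_j},q^0_{b_j})\le\gamma$.*

*Consider any sampler with TV error at most $1/4$ under [A1] and [A2]. It makes at least $3M/8-1/2$ calls in expectation when given the exact score of*

$$\bar q=(1-\gamma)\delta_{x^0}+\frac\gamma M\sum_{j=1}^M\delta_{x^j}.$$

**Theorem 4.2 (General rates).** *Let $d$ be sufficiently large, $\sqrt d\le\ln\kappa\le e^{c_0d}$, and $\epsilon\ge e^{-c_0d}$. There is an absorbing process with $K=3$ and anisotropy at most $\kappa$ for which every sampler with TV error at most $1/4$ under [A1] and [A2] needs*

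$$\Omega\Big(\sqrt{d/\Lambda}\;\ln\kappa\Big)$$

*expected calls.*

At the top of this range the bound is $e^{\Omega(d)}$. This holds even though each token is unmasked once and the permitted score error may be exponentially small.

**Theorem 4.3 (Token-wise rates).** *For the same class of samplers:*

1. *Assume the hypotheses of Theorem 4.2 and $\Lambda\le(\ln d)/16$. Some token-wise process with anisotropy at most $\kappa$ requires $\Omega(\ln d\,\ln\kappa/\Lambda)$ expected calls.*
2. *For all $d$, $K\ge3$ and $\epsilon$, some token-wise process with sufficiently large anisotropy requires $3(K-2)d/8-1/2$ expected calls.*

By the second part, any extension of AATU's bound to all token-wise rates must keep the factor $Kd$. The proofs are in Appendix B.

## 5 Probed Truncated Uniformization

**Truncation with imperfect thresholds.** Let $\beta_t(y)\ge0$ be measurable, and bounded when $t$ is bounded away from $0$. *Truncating* $\tilde\lambda$ at $\beta$ gives the rates $\tilde\lambda\min\{1,\beta/\tilde h\}$.

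Uniformization, or thinning (Lewis and Shedler, 1979), simulates these rates exactly. It proposes times with intensity $\beta_t(y)$ and makes one score call at each proposal. It then takes each possible jump with probability equal to its truncated rate divided by $\beta_t(y)$.

AATU chooses $\beta\ge h$ for all targets at once. We allow $\beta$ to be too small occasionally, and measure the damage by

$$\Phi(\beta)=\int_0^{T_0}\sum_yf_t(y)\,\mathbf 1[h_t(y)>\beta_t(y)]\,dt,\qquad T_0=\ln(d/\epsilon).$$

**Lemma 5.1.** *Truncating at a level $\beta_t(y)\ge h_t(y)$ does not increase $\Delta_t(y)$. Moreover, let $P$ be the law of the true reverse path on $(0,T_0]$. Let $Q$ be the law of the chain truncated at $\beta$ and started from $\star$ at time $T_0$. Under [A1],*

$$\mathrm{TV}(P,Q)\le4\epsilon+2\Phi(\beta).$$

The first assertion is due to Huang et al. (2025a,b).

**Algorithm proposal.** Fix parameters $m$ and $\theta$. Each cell $I$ receives an independent probe time $\xi_I$, uniform in $I^+$ and drawn when first needed. A cell of length $\ell$ is *eligible* for $y$ if it belongs to $\mathcal F_m$ and $R(y)\ell\le1$. An eligible cell is *quiet* for $y$ if $\ell\tilde h_{\xi_I}(y)\le\theta$.

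> **Algorithm 1: Probed Truncated Uniformization**
>
> **Input:** $m$, $\theta$ and a probe budget $B$. Every reply at $(t,y)$ is first truncated at $R(y)+d/t$.
>
> 1. Set $y=\star$ and $t=T_0$.
> 2. Choose a threshold on an interval $(a,t]$.
>    - If $y=\star$ and $t>t_1$, set $a=t_1$ and $\beta_s=2d^2e^{-s/2}$.
>    - Otherwise, go through the eligible cells containing $t$, longest first. *Probe* each by calling the score at $(\xi_I,y)$, reusing stored replies. At the first quiet cell $(a,a+\ell]$, stop and set $\beta_s=1/\ell$.
> 3. Run uniformization with threshold $\beta_s$ from $s=t$ down to the first jump, or down to $s=a$ if there is none. Update $t$ and $y$.
> 4. If $t>0$, go to Step 2. Otherwise return $y$.
>
> If a probe would exceed the budget $B$, return $y$ at once.

**Proposition 5.2.** *Suppose that $m\ge1$, that every cell of $\mathcal F_m$ is $p$-safe, that $0<\theta<p\le1$, and that $D(p\|\theta)\ge30\epsilon$. There is an explicit*

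$$\bar W=O\big(d/\theta+m\ln(2d\kappa)\big)$$

*such that Algorithm 1 with $B=\bar W/\epsilon$ is valid and makes at most $12\bar W+1$ expected calls under [A1].*

**Theoretical results.** Combining this proposition with Lemma 3.2 gives our upper bounds. The proofs are in Appendix C.

**Theorem 5.3.** *For every absorbing process with anisotropy at most $\kappa$, there is a valid sampler with $O(d+\sqrt d\ln\kappa)$ expected calls. For token-wise processes, $O(d+\ln(2d)\ln\kappa)$ expected calls suffice. The constants are absolute, and [A2] is not needed.*

At $\kappa=1$, this improves both Theorem 4.2 and Corollary 4.3 of Huang et al. (2025b) to $O(d)$ calls, with TV error $6\epsilon$ in place of $2\epsilon$.

**Corollary 5.4 (Tight complexity).** *Let $d$ be sufficiently large, $d\le\ln\kappa\le e^{c_0d}$, and $\epsilon\ge1/\ln\kappa$. Then*

$$N(d,\kappa,\epsilon)=\Theta\left(\frac{\sqrt d\,\ln\kappa}{\sqrt{\ln(\epsilon^{-1}\ln\ln\kappa)}}\right).$$

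This expression decreases slowly as $\epsilon$ decreases. The reason is that [A1] ties the score error to $\epsilon$, and a more accurate score reveals a window from further away.

## 6 Preset Thresholds When the Data Contain Masks

We now take $\kappa=1$ and $K\ge2$, and drop [A2]. A *preset* sampler runs truncated uniformization from $\star$ and returns the final state. Its threshold is a deterministic function of $d$, $K$, $\epsilon$, the time and the path so far. Early stopping corresponds to a zero threshold, so AATU is a preset sampler.

**Theorem 6.1.** *The least worst-case expected number of calls of a valid preset sampler is*

$$\Theta\big(d+\ln(2d)\ln(1/\epsilon)\big).$$

*The lower bound holds even for preset samplers that are only required to work with exact scores.*

Better thresholds can thus reduce the coefficient of $\ln(1/\epsilon)$ in AATU's bound from $Kd$ to order $\ln(2d)$, and no further. Algorithm 1 removes the term because its thresholds depend on the network's replies. The proof is in Appendix D.

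## 7 Conclusion

Unmasking each token once gives $\epsilon$-free inference for every time-homogeneous absorbing process, but it does not give linear complexity. The sampler must also find the times at which unmasking occurs. In the worst case this search costs about $\sqrt d\ln\kappa$ calls, so it dominates only under very strong anisotropy.

Three questions remain open here. Our token-wise bounds differ by a factor $\Lambda$. Our upper bounds do not cover a separate time-varying schedule for each token. Theorems 4.2 and 4.3 do not apply to samplers that are promised exact scores.

## References

- G. Bartosh, T. Pandeva, S. Karmalkar and J. Zazo (2026). Forward-learned discrete diffusion: Learning how to noise to denoise faster. arXiv:2605.18204.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
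- H. Chen and L. Ying (2024). Convergence analysis of discrete diffusion model: Exact implementation through uniformization. arXiv preprint.
- S. Chen, K. Cong and J. Li (2025). Optimal inference schedules for masked diffusion models. arXiv preprint.
- S. Chen and L. Wang (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
- X. Huang et al. (2025a). Almost linear convergence under minimal score assumptions: Quantized transition diffusion. arXiv preprint.
- X. Huang, Y. Lin, N. Jain, K. Wang, D. Zou, Y. Ma and T. Zhang (2025b). On the $\epsilon$-free inference complexity of absorbing discrete diffusion. arXiv:2509.21835.
- P. A. W. Lewis and G. S. Shedler (1979). Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly* 26.
- Y. Liang, R. Huang, L. Lai, N. Shroff and Y. Liang (2025). Absorb and converge: Provable convergence guarantee for absorbing discrete diffusion models. arXiv preprint.
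- Y. Liang, Z. Tan, N. Shroff and Y. Liang (2026). Sharp convergence rates for masked diffusion models. arXiv:2602.22505.
- A. Lou, C. Meng and S. Ermon (2024). Discrete diffusion modeling by estimating the ratios of the data distribution. *ICML*.
- Y. Ren, H. Chen, G. Rotskoff and L. Ying (2025). How discrete and continuous diffusion meet. *ICLR*.
- J. Shi, K. Han, Z. Wang, A. Doucet and M. K. Titsias (2024). Simplified and generalized masked diffusion for discrete data. arXiv:2406.04329.
- S. Wang and X. Zhang (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- Z. Xun and E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## Appendix A. The Forward Process

### A.1 The Proof of Lemma 3.1

Fix a jump sequence $y_0\to\dots\to y_n=y$, so $n\le d$. The probability that the chain has made exactly these jumps by time $t$ is

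$$q_*(y_0)\prod_{k=1}^nR(y_{k-1}\to y_k)\cdot t^n\int e^{-t\sum_kw_kR(y_k)}\,dw,$$

where $w$ ranges over the simplex $w_k\ge0$, $w_0+\dots+w_n=1$.

Hence $t^{-d}q_t(y)$ and $t^{-d}f_t(y)$ are nonnegative mixtures of functions $t^{n-d}e^{-ct}$ with $n\le d$ and $c\ge0$. These functions are nonincreasing and log-convex, and mixtures preserve both properties.

For reachable $y$, equation (1) shows that the logarithmic derivative of $t^{-d}q_t(y)$ is $h_t(y)-R(y)-d/t$. This quantity is therefore nonpositive and nondecreasing, which gives the two inequalities.

The function $f_t(\star)$ involves only sequences with $n\le d-1$. So $f_s(\star)\ge(s/t)^{d-1}f_t(\star)$ for $s\le t$, and

$$de^{-t/2}\ge\mathbb P(Y_{t/2}\ne\star)\ge\int_{t/2}^tf_s(\star)\,ds\ge\frac{t}{2d}f_t(\star).$$

For $t\ge t_1$ we have $t\ge2$ and $q_t(\star)\ge1/2$. The bound on $h_t(\star)$ follows. ∎

### A.2 The Proof of Lemma 3.2

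Fix a reachable $y$ with $R(y)\ell\le1$ and omit it from the notation. Let $p$ be the claimed safety level, and assume $\ell f_\xi\le pq_\xi$. It suffices to show

$$\ell f_t\le q_\xi/4\qquad\text{for all }t\in(a,\xi]. \tag{5}$$

Indeed, $\xi-t\le2\ell$, so (1) and (5) give $q_t\ge q_\xi-\int_t^\xi f_s\,ds\ge q_\xi/2$. Then $\ell h_t\le1/2$.

**Cells with $d\kappa\ell\le1$.** All exit rates are at most $d\kappa$. Applying (2) to each predecessor of $y$ gives $f_t\le e^2f_\xi$. Since $p\le e^{-7}$, (5) follows.

**Cells with $a\ge m\ell$, general rates.** Put $s=2t-\xi$. Since $m\ge4$, we have $s\ge a/2$, $\xi-s\le4\ell$ and $s\xi\ge a^2/2$. Lemma 3.1 and (2) give

$$\ell h_s\le1+8d/m^2\le e^{8d/m^2},\qquad q_s\le e^4q_\xi.$$

Also $t^2/(s\xi)=1+(\xi-t)^2/(s\xi)\le1+8/m^2$. The point $t$ is the midpoint of $s$ and $\xi$, so log-convexity yields

$$(\ell f_t)^2\le\Big(\frac{t^2}{s\xi}\Big)^d(\ell f_s)(\ell f_\xi)\le e^{4+16d/m^2}\,p\,q_\xi^2=e^{-3}q_\xi^2.$$

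This implies (5).

**Cells with $a\ge m\ell$, token-wise rates.** First let the target be a point mass at a string $x$ from which $y$ is reachable. Let $S$ be the set of positions unmasked in $x$ and masked in $y$, and let $r_i$ be their rates. Then

$$q_t=e^{-R(y)t}\prod_{i\in S}(1-e^{-r_it}),\qquad f_t=e^{-R(y)t}\sum_{i\in S}r_ie^{-r_it}\prod_{j\in S\setminus\{i\}}(1-e^{-r_jt}).$$

A term of $f_t$ with $r_i\ell\le1$ is at most $e^4$ times the same term of $f_\xi$.

If $r_i\ell>1$, then $1-e^{-r_i\xi}\ge1/2$, so the term is at most $2e^2r_ie^{-r_ia}q_\xi$. In this case we also have $r_i\ell e^{-r_ia}\le e^{-m}=e^{-5}/d$.

Summing over $i$ gives

$$\ell f_t\le e^4\ell f_\xi+2e^{-3}q_\xi.$$

This inequality is linear in the target, so it holds for every target. With $p=e^{-8}$ it gives (5), because $e^{-4}+2e^{-3}<1/4$. ∎

## Appendix B. The Lower Bounds

### B.1 The Proof of Lemma 4.1

Let $\bar\lambda$ and $\lambda^j$ be the exact reverse rates of $\bar q$ and $\delta_{x^j}$. *Instance $j$* has target $\delta_{x^j}$. Its estimate equals $\lambda^j$ on

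$$V_j=\{(t,y):t\in(a_j,b_j]\ \text{ or }\ y\in U_j\}$$

and equals $\bar\lambda$ elsewhere. We first verify [A1] for this instance, writing $a=a_j$ and $b=b_j$. There is no loss on $(a,b]$.

**Times above $b$.** We may assume $b<T$. The path laws on $[b,T]$ for the two targets have the same forward kernels, so their KL divergence is $\mathrm{KL}(q_b^j\|\bar q_b)$. By (4), this bounds the loss on $(b,T]$, even if $\bar\lambda$ were used at every state.

Write $q^j_b=\mu_1+\mu_2$ with $\mu_1=\min(q_b^j,q_b^0)$. By (b), $\mu_2$ has mass at most $\gamma$. Also $\bar q_b\ge(1-\gamma)\mu_1+(\gamma/M)\mu_2$. The log-sum inequality gives

$$\mathrm{KL}(q_b^j\|\bar q_b)\le\ln\frac1{1-\gamma}+\gamma\ln\frac M\gamma\le2\gamma+\gamma\ln\frac M\gamma.$$

**Times below $a$.** By (a), a path with $Y_a\in U_j$ lies in $U_j$ throughout $(0,a]$ and incurs no loss there.

Now condition on $Y_a=y\notin U_j$. By (4), the loss on $(0,a]$ is at most the KL divergence between the two conditional path laws. The law for $\delta_{x^j}$ is the law for $\bar q$ conditioned further on $Y_0=x^j$. Their divergence is therefore

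$$-\ln\bar{\mathbb P}(Y_0=x^j\mid Y_a=y)=\ln\frac{M\bar q_a(y)}{\gamma q^j_a(y)}.$$

Let $w=1-q_a^j(U_j)\le\gamma$. By Jensen's inequality, the total loss on $(0,a]$ is at most

$$\sum_{y\notin U_j}q_a^j(y)\ln\frac{M\bar q_a(y)}{\gamma q_a^j(y)}\le w\ln\frac{M}{\gamma w}\le\gamma\ln\frac M{\gamma^2}.$$

The two contributions sum to at most $5\gamma\ln(M/\gamma)\le\epsilon^2$. So instance $j$ satisfies [A1], and it clearly satisfies [A2].

**Counting calls.** Run the sampler on $\bar\lambda$. Let $X$ be its output and $C$ its number of calls. With the same randomness, the run on instance $j$ is identical unless this reference run makes a call in $V_j$. On instance $j$ the output is $x^j$ with probability at least $3/4$. Hence

$$\tfrac34\le\mathbb P(X=x^j)+\mathbb P(\text{some call lies in }V_j).$$

A call lies in at most two of the sets $V_j$, one through its time and one through its state. Summing over $j$ gives $3M/4\le1+2\,\mathbb EC$. ∎

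### B.2 The Proof of Theorem 4.2

**Parameters.** The hypotheses give $\Lambda\le2c_0d=d/1600$. Set

$$\gamma=e^{-4\Lambda},\qquad \eta=10\sqrt{\Lambda/d}\le\tfrac14,\qquad n=\lfloor d/4\rfloor\ge d/5,\qquad M=\Big\lfloor\frac{L}{16\eta}\Big\rfloor.$$

Then $M\le L\sqrt d\le L^2$. For any $M\le L^2$ we have $\ln M\le2e^\Lambda$, and so

$$5\gamma\ln(M/\gamma)\le30e^{-3\Lambda}\le30\epsilon^3\le\epsilon^2. \tag{6}$$

**The process.** By Hoeffding's inequality, a Hamming ball of radius $d/4$ covers at most a fraction $e^{-d/8}$ of $\{1,2\}^d$. Since $M+1\le e^{d/8}$, a greedy choice gives $x^0,\dots,x^M\in\{1,2\}^d$ at pairwise distance greater than $d/4$.

For $j\ge1$, let $U_j$ consist of the strings obtained from $x^j$ by masking fewer than $n$ positions. No state of $U_j$ is reachable from another $x^k$. In particular, these sets are disjoint.

Put $\tau_j=\kappa^{-1/2}e^{4\eta j}\in[\kappa^{-1/2},\kappa^{-1/4}]$, and define

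$$r_i(y)=\begin{cases}\dfrac{n}{|y|\,\tau_j}&\text{if }y\in U_j\text{ for some }j\ge1,\\[2mm] \kappa&\text{otherwise.}\end{cases}$$

On $U_j$ we have $n/|y|\in[1/5,1/3]$. All rates therefore lie in $[1,\kappa]$ for large $d$.

**The windows.** Let $a_j=(1-\eta)\tau_j$ and $b_j=(1+2\eta)\tau_j$. These windows are disjoint, because $1+2\eta\le(1-\eta)e^{4\eta}$ for $\eta\le1/4$.

The chain from $x^j$ leaves $U_j$ permanently after $n$ jumps, each of total rate $n/\tau_j$. Its exit time $\sigma$ has a Gamma law with shape $n$ and mean $\tau_j$. By the Chernoff bound, each of the events $\sigma\le(1-\eta)\tau_j$ and $\sigma\ge(1+\eta)\tau_j$ has probability at most

$$e^{-n\eta^2/4}\le e^{-5\Lambda}\le\gamma/3.$$

This proves (a).

After time $\sigma$, all rates equal $\kappa$. The probability of not reaching $\star$ within a further time $\eta\tau_j$ is at most

$$de^{-\kappa\eta\tau_j}\le de^{-\sqrt{\kappa/d}}\le\gamma/3,$$

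where we used $\kappa\ge e^{\sqrt d}$ and $\gamma\ge e^{-d}$. The same bound applies to the chain from $x^0$, whose rates always equal $\kappa$. Thus $q^j_{b_j}$ and $q^0_{b_j}$ both give $\star$ mass at least $1-\gamma$. This proves (b).

Lemma 4.1 now gives $3M/8-1/2=\Omega(L\sqrt{d/\Lambda})$ calls. ∎

### B.3 The Proof of Theorem 4.3

**Part 1.** Set

$$\gamma=e^{-4\Lambda},\qquad \eta=\frac{4\Lambda}{\ln d}\le\frac14,\qquad M=\Big\lfloor \frac{L}{4\eta}\Big\rfloor,\qquad K=M+2.$$

Then $d^{-\eta}=\gamma$. Also $M\le L\ln d\le L^2$, so (6) applies.

For $0\le j\le M$, let $x^j$ repeat the token $j+1$, and give this token the rate $\rho_j=\kappa e^{-4\eta j}\in[1,\kappa]$. Let $U_j$ contain the states other than $\star$ that are reachable from $x^j$. The windows with endpoints

$$a_j=\frac{(1-\eta)\ln d}{\rho_j},\qquad b_j=\frac{(1+\eta)\ln d}{\rho_j}$$

are disjoint, as in Appendix B.2.

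We have $q^j_{a_j}(\star)=(1-d^{\eta-1})^d\le e^{-1/\gamma}\le\gamma$, which gives (a). At time $b_j$, each of the chains from $x^j$ and $x^0$ is outside $\star$ with probability at most $d^{-\eta}=\gamma$, which gives (b). Lemma 4.1 applies.

**Part 2.** Let $M=(K-2)d$, choose $\gamma$ small enough for Lemma 4.1, and set $\kappa=\gamma^{-2M}$. Give token $1$ the rate $\kappa$, and let $x^0=(1,\dots,1)$.

Number the pairs $(i,k)$ with $1\le i\le d$ and $2\le k\le K-1$ by $j=1,\dots,M$. For the $j$-th pair:

- token $k$ at position $i$ has rate $\rho_j=\kappa\gamma^{2j}$;
- $x^j$ is $x^0$ with token $k$ at position $i$;
- $U_j$ contains the states reachable from $x^j$ in which position $i$ is unmasked;
- the window is $(\gamma/\rho_j,\ \ln(1/\gamma)/\rho_j]$.

The sets are disjoint, and so are the windows. Condition (a) holds because $e^{-\gamma}\ge1-\gamma$. At time $b_j$, position $i$ is masked with probability at least $1-\gamma$ under both $x^j$ and $x^0$. The other positions are independent of it and have the same law in both cases. This gives (b), and Lemma 4.1 applies. ∎

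## Appendix C. The Analysis of Algorithm 1

### C.1 The Proof of Lemma 5.1

At a fixed $(t,y)$,

$$\sum_{y'}D(\lambda\|c\tilde\lambda)=\text{const}-h\ln c+c\tilde h.$$

This is increasing in $c$ for $c\ge h/\tilde h$. Truncation at $\beta\ge h$ either does nothing or uses $c=\beta/\tilde h\in[h/\tilde h,1)$. The first assertion follows.

Call $(t,y)$ *bad* if $h_t(y)>\beta_t(y)$. Let $P'$ be the chain that starts from $q_{T_0}$, uses the true rates at bad pairs, and uses the truncated estimates elsewhere. By the first assertion, (4) and Pinsker's inequality, $\mathrm{TV}(P,P')\le\epsilon/\sqrt2$.

Let $Q'$ be the truncated chain started from $q_{T_0}$. Couple it to $P'$ so that they move together until one of them jumps from a bad pair. At a bad pair, $P'$ jumps at rate $h$, while $Q'$ jumps at rate at most $\beta<h$. Writing $E$ for the event that a path jumps from a bad pair, we obtain

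$$\mathrm{TV}(P',Q')\le2P'(E)\le2P(E)+\sqrt2\,\epsilon\le2\Phi(\beta)+\sqrt2\,\epsilon.$$

The last step holds because $\Phi(\beta)$ is the expected number of such jumps under $P$.

Finally, $\mathrm{TV}(Q',Q)\le de^{-T_0}=\epsilon$. Adding the three bounds proves the lemma. ∎

### C.2 The Proof of Proposition 5.2

**The threshold.** By Lemmas 3.1 and 5.1, the initial truncation at $R(y)+d/t$ preserves [A1]. We use $\tilde\lambda$, $\tilde h$ and $\Delta$ for the replies after this truncation.

If $t\in I$, then $\tilde h_{\xi_I}(y)\le R(y)+d/t$. Every sufficiently short cell containing $t$ is therefore eligible and quiet. Consequently, the probe times $\xi=(\xi_I)$ determine a threshold $\beta_t(y)$ that is bounded when $t$ is bounded away from $0$.

Given $\xi$, the algorithm without a budget simulates the chain truncated at this threshold. All probes occur before time $T_0+1\le T$.

**A counting inequality.** For a cell $I=(a,a+\ell]$ eligible for $y$, put

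$$\pi(y,I)=q_a(y)+\int_If_t(y)\,dt.$$

This is the probability that the true path visits $y$ during $I$. Solving (1) and using $R(y)\ell\le1$ gives

$$q_s(y)\ge e^{-2}\pi(y,I)\qquad\text{for all } s\in I^+.$$

For a fixed length $\ell=2^{-j}$, the intervals $I^+$ are disjoint, and $\xi_I$ has density $2^j$ on $I^+$. Hence, for any function $g\ge0$ and any $c>0$,

$$\begin{aligned}\mathbb E_\xi\sum_{(y,I)}\pi(y,I)\,\mathbf 1[\ell g_{\xi_I}(y)\ge c]&\le e^2\int_0^T\sum_yq_s(y)\sum_{j:\,2^j\le g_s(y)/c}2^j\,ds\\&\le\frac{2e^2}{c}\int_0^T\sum_yq_s(y)g_s(y)\,ds.\end{aligned}\tag{7}$$

The first sum runs over eligible pairs with $a<T_0$.

**Accuracy without the budget.** Suppose $h_t(y)>\beta_t(y)$. By Lemma 3.1, this cannot happen when $y=\star$ and $t>t_1$. So $t$ lies in a cell $I$ that is quiet for $y$, and $\ell h_t(y)>1$.

Safety forces $\ell h_{\xi_I}(y)>p$, whereas quietness gives $\ell\tilde h_{\xi_I}(y)\le\theta$. For $u>v$, the function $D(u\|v)$ increases in $u$ and decreases in $v$. By (3),

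$$\ell\Delta_{\xi_I}(y)\ge D(p\|\theta)\ge30\epsilon.$$

Since $\int_If_t(y)\,dt\le\pi(y,I)$, inequality (7) with $g=\Delta$ gives

$$\mathbb E_\xi\Phi(\beta)\le\frac{2e^2\epsilon^2}{30\epsilon}\le\frac\epsilon2.$$

By Lemma 5.1, the joint law of $\xi$ and the simulated path is within TV distance $5\epsilon$ of the joint law of $\xi$ and an independent true path.

**Probes along the true path.** Let $W$ be the number of probes that Step 2 would make along a given path, with no budget. We bound $\mathbb EW$ for the true path.

A pair $(y,I)$ is probed only if the path visits $y$ during $I$. Each probed pair falls under at least one of three cases.

1. *The parent of $I$ is eligible and not quiet.* By (3), $\tilde h\le2h+2\Delta$. Together with (1) and [A1], this gives $\int_0^T\sum_yq_s\tilde h_s\,ds\le4d$. Apply (7) with $g=\tilde h$ and $c=\theta$, and count two children per parent. This case contributes at most $16e^2d/\theta$ in expectation.

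2. *The parent of $I$ is not in $\mathcal F_m$.* At most $\lceil m\rceil\log_2(d\kappa)$ cells lie outside $\mathcal F_m$. Their children in $\mathcal F_m$ are pairwise disjoint, and the path has at most $d$ jumps. This case contributes at most $2\lceil m\rceil\log_2(d\kappa)+d$.

3. *The cell $I$ has $\ell=1/2$ or $2\ell R(y)>1$.* For $y=\star$ there are at most $2t_1+1$ such probes. For $y\ne\star$, these cells are disjoint and have length at least $1/(2R(y))$. A stay of duration $s$ in $y$ meets at most $2+2R(y)s$ of them. The forward holding time has mean $1/R(y)$, and at most $d$ states other than $\star$ are visited. These states contribute at most $4d$ in expectation.

Therefore

$$\mathbb EW\le\bar W:=\frac{16e^2d}\theta+2\lceil m\rceil\log_2(d\kappa)+5d+2t_1+1.$$

**The budget.** By Markov's inequality, the true path has $W>B$ with probability at most $\epsilon$. Under an optimal coupling, the algorithm thus returns the endpoint of the true path except with probability $6\epsilon$. That endpoint has law $q_*$, so the sampler is valid.

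The algorithm makes at most $\min(W,B)$ probes. Under its own law, the expectation of this number is at most $\bar W+5\epsilon B=6\bar W$.

Each execution of Step 3 makes at most one call in conditional expectation, because its threshold integrates to at most $1$. Every execution except possibly the first uses a new probed pair. The total expected number of calls is at most $12\bar W+1$. ∎

### C.3 The Proofs of Theorem 5.3 and Corollary 5.4

For Theorem 5.3, take $m=4\sqrt d$, or $m=\ln d+5$ in the token-wise case. Lemma 3.2 gives $p=e^{-8}$. With $\theta=e^{-10}$, we have $D(p\|\theta)\ge e^{-8}\ge30\epsilon$. Proposition 5.2 applies, and $m\ln(2d)=O(d)$ in both cases. ∎

For Corollary 5.4, the lower bound is Theorem 4.2. For the upper bound, note that $\Lambda\le2\ln L\le d$. Take

$$m=16\sqrt{d/\Lambda},\qquad \theta=e^{-9}L^{-1/4}.$$

Lemma 3.2 gives

$$p=e^{-7-\Lambda/16}=e^{-7}(\epsilon/\ln L)^{1/16}\ge e^{-7}L^{-1/8}.$$

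Using $\epsilon\le10^{-6}$, we obtain

$$D(p\|\theta)\ge p\Big(\ln\frac p\theta-1\Big)\ge\frac{p\ln L}{8}\ge\frac{e^{-7}\epsilon^{1/16}}8\ge30\epsilon.$$

Proposition 5.2 bounds the cost by $O(dL^{1/4}+L\sqrt{d/\Lambda})$. Since $d\le L$, the first term is at most $\sqrt d\,L^{3/4}$. This is $O(L\sqrt{d/\Lambda})$ because $\Lambda\le2\ln L$. ∎

## Appendix D. The Proof of Theorem 6.1

Use the clock $s=-\ln(1-e^{-t})$, which increases to $\infty$ along the reverse chain. At clock time $s$, each data token is masked independently with probability $e^{-s}$. The marginal is

$$\mu_s(y)=(1-e^{-s})^{|y|}F_y(s),\qquad F_y(s)=\sum_xq_*(x)e^{-(|x|-|y|)s},$$

where $x$ ranges over the strings from which $y$ is reachable.

By (1), the outgoing rate in this clock is $H_s(y)=-\partial_s\ln F_y(s)\in[0,d]$. It is nonincreasing in $s$, because $F_y$ is log-convex. We write thresholds in the same clock.

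**Lower bound.** Let $b(s)$ be the threshold along the path that remains at $\star$, with $b=0$ before the sampler starts. On the exact score of $\delta_\star$, the sampler never jumps. It then makes $\int_0^\infty b$ expected calls.

Put $w=6\epsilon$ and $A=\ln((1-w)/w)$. For $1\le k\le d$, consider the exact score of $w\delta_\star+(1-w)\delta_x$, where $|x|=k$. Here

$$F_\star(s)=w+(1-w)e^{-ks}.$$

Thus $\int_0^\infty H_s(\star)\,ds=\ln(1/w)$, and $H_s(\star)\ge k/2$ for $s\le A/k$.

The sampler returns $\star$ with probability

$$\exp\Big(-\int_0^\infty\min\{b(s),H_s(\star)\}\,ds\Big)=w\exp\Big(\int_0^\infty(H_s(\star)-b(s))_+\,ds\Big).$$

Validity requires this probability to be at most $2w$. Therefore

$$\int_{A/(2k)}^{A/k}b(s)\,ds\ge\frac A4-\ln2.$$

These intervals have disjoint interiors as $k$ ranges over the powers of two up to $d$. Summing gives

$$\int_0^\infty b(s)\,ds\ge(\lfloor\log_2d\rfloor+1)\Big(\frac A4-\ln2\Big)=\Omega\big(\ln(2d)\ln(1/\epsilon)\big).$$

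On a mask-free target, a valid preset sampler must make $d$ jumps with probability at least $1-6\epsilon$. Each jump uses a call, which gives the term $\Omega(d)$.

**Upper bound.** Put $S=\ln(2d/\epsilon)$. Start from $\star$ at $t=T_0$ and use the threshold

$$b(s)=\min\Big\{d,\ \frac2s\big(2S+de^{-s/2}\big)\Big\}\quad\text{for }s\le S,\qquad b(s)=0\quad\text{for }s>S.$$

Since $H$ is nonincreasing and $(1-e^{-s})/(1-e^{-s/2})=1+e^{-s/2}$,

$$H_s(y)\le\frac2s\ln\frac{F_y(s/2)}{F_y(s)}\le\frac2s\Big(\ln\frac{\mu_{s/2}(y)}{\mu_s(y)}+de^{-s/2}\Big).$$

For $s\le S$, the inequality $H_s(y)>b(s)$ therefore forces $\mu_s(y)<e^{-2S}\mu_{s/2}(y)$. Such states have total $\mu_s$-mass at most $e^{-2S}$. After clock time $S$, the true chain makes at most $de^{-S}$ jumps in expectation. Hence

$$\Phi\le dSe^{-2S}+de^{-S}\le\epsilon,$$

and Lemma 5.1 shows that the sampler is valid.

Its expected number of calls is at most

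$$\int_0^S\min\Big\{d,\frac{4S}s\Big\}\,ds+\int_0^\infty\min\Big\{d,\frac{2de^{-s/2}}s\Big\}\,ds\le S+4S\ln d+5d.$$

This is $O(d+\ln(2d)\ln(1/\epsilon))$. ∎
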